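# Deterministic sparse FFT from (1+o(1))M Fourier values for generic M-sparse vectors with large M

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic algorithm that reconstructs an $M$-sparse vector of length $N=2^J$ from adaptively chosen entries of its discrete Fourier transform. The support is arbitrary and $M$ is unknown. The nonzero entries are assumed to be linearly independent over the $N$-th cyclotomic field, which holds for almost all values on every support. In exact arithmetic, the algorithm reads at most $(1+3/J)M+N^{o(1)}$ Fourier values and performs $(M+1)N^{o(1)}$ operations. For $M\ge N^{\delta}$ with fixed $\delta>0$, these bounds are $(1+o(1))M$ and $M^{1+o(1)}$. The first is asymptotically optimal and is half of what Prony's method needs. For entries with moduli in $[1/N,N]$ and independent uniform phases, a variant succeeds with high probability under data errors below a threshold of the form $\exp(-N^{o(1)})$.

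**Keywords** Sparse FFT · Discrete Fourier transform · Vandermonde matrices · Integer relations

**Mathematics Subject Classification** 65T50 · 42A38 · 11Y16

## 1 Introduction

The fast Fourier transform (FFT) reads all $N$ entries of its input. If the output has only $M$ nonzero entries, then it depends on only $M$ continuous parameters. We ask whether a fast algorithm can manage with about $M$ input values, although the positions of these entries are unknown.

Let $N=2^J$, $\omega_N:=\mathrm e^{-2\pi\mathrm i/N}$ and $\widehat x_t:=\sum_{b=0}^{N-1}\omega_N^{tb}x_b$, with $t$ taken modulo $N$. Suppose that $\mathbf x\in\mathbb C^N$ has exactly $M$ nonzero entries. Plonka, Wannenwetsch, Cuyt and Lee [17] recover $\mathbf x$ deterministically, without knowing $M$, through its periodizations $x^{(j)}_a:=\sum_{b\equiv a \bmod 2^j}x_b$. They assume that

$$x^{(j)}_{b\bmod 2^j}\neq0\qquad\text{whenever } x_b\ne0,\quad j=0,\dots,J-1. \tag{1.1}$$

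If $\mathbf x^{(j)}$ has $M_j$ nonzero entries, then their Theorem 2.2 uses $1+\sum_{j<J}M_j=\mathcal O(M\log N)$ Fourier values. Their algorithm takes $\mathcal O(M^2\log N)$ operations for $M^2<N$.

Condition (1.1) excludes a null set of values on each support. We exclude a larger null set. Call $\mathbf x$ *generic* if its nonzero entries are linearly independent over $\mathbb K:=\mathbb Q(\omega_N)$. We recover every generic vector, again deterministically and without knowing $M$, from

$$\Big(1+\frac3J\Big)M+2^{\mathcal O(\sqrt{J\log J})}\ \text{ values, with }\ (M+1)\,2^{\mathcal O(\sqrt{J\log J})}\ \text{ operations.} \tag{1.2}$$

Both bounds improve on the sparse bounds of [17] once $M\ge2^{C\sqrt{J\log J}}$ for a suitable constant $C$. In this range the number of values is $(1+o(1))M$, while $M+1$ values are necessary if $M<N$. Our hypothesis is stronger than (1.1), and some strengthening is unavoidable: we show that an algorithm which is correct under (1.1) alone must read $1+\sum_{j<J}M_j$ values on every such input.

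Prony's method recovers every $M$-sparse vector from $2M$ values, and early termination treats unknown $M$ at about the same cost [12, 13]. That $M+1$ values suffice generically for an exhaustive search over supports is classical, cf. [5]. Efficient recovery near this limit has been obtained for random signals of linear sparsity and specially designed random matrices [4]. For random supports and suitable lengths, the sparse FFT in [16] uses $\mathcal O(M)$ values. The randomized methods [3, 9] and the deterministic methods [11, 15] are far more robust than ours, but use more values, quadratically many in the deterministic case. The stability of [17] is improved by oversampling in [18]. We know of no earlier sublinear algorithm that uses $(2-c)M$ values, with fixed $c>0$, for generic complex entries on an arbitrary support.

We keep the multi-scale scheme of [17], and we extract the support from integer relations between the data. Lattice reduction has been used before to reach minimal sample sizes in other recovery problems [1, 7]. Applied directly to our problem, it takes time polynomial in $N$. The new ingredient is a recursion that keeps the lattices small and lets many residue classes share one redundant Fourier value.

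Section 2 develops the algorithm. Section 3 proves (1.2) and the lower bounds. Section 4 treats perturbed data, and Section 5 records the limitations.

By an operation we mean an exact arithmetic operation on real numbers, a comparison, or a bit operation. The constant $\omega_N$ is given. Rounding a real number is not a unit-cost operation. We use the standard facts that product trees, multipoint evaluation, and multiplication by a transposed Vandermonde matrix or its inverse cost $\mathcal O(K\log^2(2K))$ operations in size $K$, see [12, 21].

## 2 Multi-scale reconstruction by linear relations

Fix integers $w$ and $L$ with $1\le w\le J$ and $L\ge2d$, where $d:=\lceil J/w\rceil$. Put

$$q:=2^w,\qquad \Lambda:=qL^d,\qquad H:=dqL^{d+1},\qquad n_k:=2^{\min(kw,J)}\quad(0\le k\le d).$$

The ratios $q_k:=n_k/n_{k-1}$ divide $q$. Moreover, $J\le\Lambda$ and $H\le\Lambda^3$.

The ring $R:=\mathbb Z[\omega_q]$ has the basis $\omega_q^e$, $0\le e<q/2$. The *height* of an element is the sum of the moduli of its coordinates. Heights are subadditive and submultiplicative, and every $q$-th root of unity has height one.

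**Idea of the algorithm** Suppose that $N=8$ and that $\mathbf x$ has support $\{1,2\}$. Then

$$\widehat x_2=(\omega_8+\omega_8^2)\,\widehat x_1-\omega_8^3\,\widehat x_0 .$$

For generic $\mathbf x$, this is the only representation of $\widehat x_2$ by $\widehat x_0,\widehat x_1$ with coefficients in $\mathbb Z[\omega_8]$. So three values reveal the support.

We use this observation inside each residue class to pass from length $n_i$ to length $n_{i+1}$. A class that splits into $\ell$ parts needs $\ell-1$ new numbers, and one redundant number that exhibits the relation. The redundant number is affordable if $\ell\ge L$. For smaller $\ell$, we do not spend a Fourier value on each class. Instead, we solve a shorter reconstruction problem in which the redundant entries are only discrete unknowns.

Relations are found by the following version of the decomposition of Frank and Tardos [6].

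**Lemma 2.1** *Let $y_1,\dots,y_D\in\mathbb C$ and an integer $B\ge1$ be given. Assume that $y_1,\dots,y_{D-1}$ are linearly independent over $\mathbb Q$. Assume further that either all $D$ numbers are independent, or $y_D=\sum_{\nu<D}m_\nu y_\nu$ with integers $|m_\nu|\le B$. Then we can decide which case holds, and find the $m_\nu$ in the second case, with $(2D+\log B)^{\mathcal O(1)}$ operations.*

*Proof* Put $\varepsilon:=1/(4DB)$ and $S:=2^{D^2}\varepsilon^{-D}$. For $\boldsymbol\alpha\in\mathbb Q^D$, the algorithm of [20, (1.39)] finds in polynomial time $\mathbf p\in\mathbb Z^D$ and an integer $1\le s\le S$ with $\|s\boldsymbol\alpha-\mathbf p\|_\infty\le\varepsilon$.

Given a nonzero $\boldsymbol\xi\in\mathbb R^D$, scale it to $\|\boldsymbol\xi\|_\infty=1$. Find by bisection a rational $\boldsymbol\alpha$ with $\|\boldsymbol\alpha-\boldsymbol\xi\|_\infty\le\varepsilon/S$, and compute $s$ and $\mathbf p$. Then $\boldsymbol\xi':=s\boldsymbol\xi-\mathbf p$ satisfies $\|\boldsymbol\xi'\|_\infty\le2\varepsilon\le1/2$. It vanishes wherever $\xi_\nu\in\{0,\pm1\}$, so its support is smaller than that of $\boldsymbol\xi$. If $\mathbf m\in\mathbb Z^D$ satisfies $\|\mathbf m\|_\infty\le B$ and $\mathbf m\cdot\boldsymbol\xi=0$, then the integer $\mathbf m\cdot\mathbf p=-\mathbf m\cdot\boldsymbol\xi'$ has modulus at most $1/2$. Hence $\mathbf m$ is orthogonal to $\mathbf p$ and to $\boldsymbol\xi'$. We repeat the step with $\boldsymbol\xi'$ and reach zero after at most $D$ steps.

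Apply this procedure to $\operatorname{Re}\mathbf y$ and $\operatorname{Im}\mathbf y$. Both lie in the real span of the resulting vectors $\mathbf p$. Let $U\subset\mathbb Q^D$ be the orthogonal complement of these vectors. Every element of $U$ is a relation between the $y_\nu$, and every integer relation bounded by $B$ lies in $U$. Thus $U=\{0\}$ in the first case, and $U$ is spanned by $(m_1,\dots,m_{D-1},-1)$ in the second. We compute $U$ by Gaussian elimination. □

We now describe the problems that occur in the recursion. For an integer $t$, let $\mathbf x^{k,t}\in\mathbb C^{n_k}$ be the modulated periodization

$$x^{k,t}_a:=\sum_{b\equiv a\bmod n_k}\omega_N^{tb}x_b .\qquad\text{Then}\qquad \sum_a\omega_{n_k}^{sa}x^{k,t}_a=\widehat x_{t+sN/n_k}. \tag{2.1}$$

**Definition 2.2** A *task of level $k$* asks for the vector $\mathbf u=\mathbf x^{k,t}-\mathbf z$. The given data are $t$, the vector $\mathbf z$, a set $W$ of *exempt* indices, and a list $G_a$ of complex numbers for each index $a$. The lists of exempt indices are empty. There must be a set $F$ of *free* indices, disjoint from $W$ and not given, such that the following hold.

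1. The members of all lists, together with the $u_a$, $a\in F$, form a $\mathbb K$-linearly independent family in the $\mathbb K$-span of the entries of $\mathbf x$.
2. For $a\notin F\cup W$, we have $u_a=\sum_{g\in G_a}\beta_g g$ with $\beta_g\in R$ of height at most $2^{q(d-k)}$.
3. We have $|W|\le(d-k)M/H$.

Recovering a generic $\mathbf x$ is a task of level $d$. Here $t=0$, $\mathbf z=\mathbf 0$, the set $W$ and all lists are empty, and $F$ is the support of $\mathbf x$.

Consider a task of level $k$. A *node* of level $i\le k$ is a residue class modulo $n_i$, represented by $v\in\{0,\dots,n_i-1\}$. Its *value* is the sum of the $u_a$ in the class, and $G(v)$ is the concatenation of their lists. The node is *heavy* if it meets $W$ or if $|G(v)|>H$. Otherwise it is *light*. By property 1, the lists have at most $M$ members in total. So the number of heavy nodes of level $i<k$ is at most

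$$|W|+M/H\le(d-i)M/H. \tag{2.2}$$

For $i<k$, the *children* of $v$ are the nodes $v+cn_i$ of level $i+1$, where $0\le c<q_{i+1}$. Let $s_c$ be their values. Put $\zeta:=\omega_{q_{i+1}}$ and define the moments

$$\mu_r(v):=\sum_c\zeta^{rc}s_c .$$

Thus $\mu_0(v)$ is the value of $v$. Let $C_v$ be the set of those $c$ whose child contains a free index, and put $\ell_v:=|C_v|$.

**Lemma 2.3** *Let $i<k$, and let $v$ range over the light nodes of level $i$.*

1. *The members of all $G(v)$, together with all $\mu_r(v)$ with $r<\ell_v$, are linearly independent over $\mathbb K$.*
2. *The moment $\mu_{\ell_v}(v)$ is a linear combination of the earlier moments of $v$ and the members of $G(v)$. The coefficients lie in $R$ and have height at most $2^{q(d-i)}$.*
3. *From these numbers and coefficients, the values of all children of $v$ can be computed with $\Lambda^{\mathcal O(1)}$ operations.*

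*Proof* 1. Modulo the span of the lists, $s_c$ is the sum of the free entries in its child. These sums vanish for $c\notin C_v$. All the others involve nonempty disjoint sets of free entries, so they are independent modulo that span. The matrix $(\zeta^{rc})_{r<\ell_v,\,c\in C_v}$ is invertible over $\mathbb K$, and the assertion follows.

2. Let $P(X):=\prod_{c\in C_v}(X-\zeta^c)=\sum_rp_rX^r$. Then $\sum_rp_r\mu_r(v)=\sum_cP(\zeta^c)s_c$, that is,

$$\mu_{\ell_v}(v)=-\sum_{r<\ell_v}p_r\mu_r(v)+\sum_{c\notin C_v}\ \sum_{g\in G(v+cn_i)}P(\zeta^c)\beta_g\,g. \tag{2.3}$$

The heights of $p_r$ and $P(\zeta^c)$ are at most $2^q$. Hence all coefficients have height at most $2^{q(d-k+1)}\le2^{q(d-i)}$.

3. By part 1, the coefficients in (2.3) are unique. They give $P$, and thus $C_v$. For $c\notin C_v$, division by $P(\zeta^c)\neq0$ gives the $\beta_g$, and thus $s_c$. The remaining $s_c$ are obtained from the first $\ell_v$ moments by solving a Vandermonde system. □

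Thus Lemma 2.1 decides whether $r=\ell_v$, once we know that $r\le\ell_v$ and have computed $\mu_0(v),\dots,\mu_r(v)$. We take $y_D=\mu_r(v)$. The other numbers are the earlier moments and the members of $G(v)$, each multiplied by all $\omega_q^e$, $0\le e<q/2$. Here $D\le(H+q)q$ and $B=2^{qd}$. We call this *testing* $v$. A test costs $\Lambda^{\mathcal O(1)}$ operations.

It remains to obtain the moments from $\widehat{\mathbf x}$. Define $T_{i,r}:\mathbb C^{n_k}\to\mathbb C^{n_i}$ by

$$(T_{i,r}\mathbf u)_v:=\sum_{a\equiv v\bmod n_i}\omega_{n_{i+1}}^{ra}u_a=\omega_{n_{i+1}}^{rv}\,\mu_r(v).$$

We have $T_{i,r}\mathbf x^{k,t}=\mathbf x^{i,t'}$ with $t':=t+rN/n_{i+1}$. In the algorithm, a node is *open* until the values of its children have been computed. Let $\mathbf u'$ equal $T_{i,r}\mathbf u$ on the open nodes and zero elsewhere. Then

$$\mathbf u'=\mathbf x^{i,t'}-\mathbf z',\qquad \mathbf z':=T_{i,r}\mathbf z+(T_{i,r}\mathbf u-\mathbf u'), \tag{2.4}$$

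and $\mathbf z'$ is known.

**Algorithm 2.4** *(Solution of a task)*

**Input:** a task of level $k$, and access to $\widehat{\mathbf x}$.

1. Read $\widehat x_t$. The node of level $0$ has the value $\widehat x_t-\sum_az_a$.
2. For $i=0,\dots,k-1$, declare all nodes of level $i$ open. For $r=0,\dots,q_{i+1}-1$, as long as some node is open, perform steps 2.1–2.3. Then perform step 2.4.
   - **2.1** If $1\le r<L$, compute $\mathbf u'$ by a recursive call with the data $t'$ and $\mathbf z'$. The exempt indices are the heavy nodes. An open light node $v$ receives the list formed by $G(v)$ and $\mu_0(v),\dots,\mu_{r-1}(v)$, all multiplied by $\omega_{n_{i+1}}^{rv}$. The other lists are empty.
   - **2.2** If $r\ge L$, let $K$ be the number of open nodes. Read $\widehat x_{t'+sN/n_i}$ for $0\le s<K$. Compute $\mathbf u'$ from the $K\times K$ Vandermonde system given by (2.1) and (2.4).
   - **2.3** Now $\mu_r(v)$ is known for all open nodes. Test each open light node. If $r=\ell_v$, compute the values of its children by Lemma 2.3 and close it.
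   - **2.4** For each node that is still open, compute the values of its children from its $q_{i+1}$ moments by an inverse Fourier transform.

**Output:** the values of the nodes of level $k$, that is, $\mathbf u$.

A light node with $\ell_v=0$ and an empty list contains only zeros. Its test at $r=0$ reveals this, and its descendants are then neither stored nor processed.

## 3 Number of Fourier values and arithmetical complexity

**Theorem 3.1** *Let $\mathbf x\in\mathbb C^N$, $N=2^J$, be generic with $M$ nonzero entries. Let $1\le w\le J$, $d=\lceil J/w\rceil$ and $L\ge2d$. Without knowledge of $M$, Algorithm 2.4 recovers $\mathbf x$ from at most*

$$\Big(1+\frac{3d}L\Big)M+L^d \tag{3.1}$$

*exact Fourier values, using $(M+1)(2^wL^d)^{\mathcal O(1)}$ operations. The implied constant is absolute.*

*Proof* 1. We prove by induction on $k$ that the algorithm solves every task of level $k$. The case $k=0$ is step 1.

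For $k>0$, Lemma 2.3 shows that the light nodes open at the beginning of pass $r$ are those with $\ell_v\ge r$. We must check that step 2.1 produces a task of level $i$. Take as free indices the light nodes with $\ell_v>r$. Properties 1 and 2 of Definition 2.2 are then parts 1 and 2 of Lemma 2.3, since the entry and the list of a node are multiplied by the same nonzero element of $\mathbb K$. Closed nodes have a zero entry and an empty list. Property 3 is (2.2).

The system in step 2.2 has the distinct knots $\omega_{n_i}^v$ and is invertible. Hence all moments, and all values of the next level, are computed correctly.

2. Put $h:=dM/H$ and $\lambda:=L/(L-1)$, and define

$$A_k:=1+\sum_{i<k}\big((L-1)A_i+qh\big).$$

We claim that a task of level $k$ with $f$ free indices reads at most $\lambda^kf+A_k$ values. This is clear for $k=0$.

Let $k>0$. From level $i$ to level $i+1$, the number of nodes containing a free index grows by $\sum_v(\ell_v-1)_+$. Therefore

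$$\sum_{i<k}\ \sum_{v\text{ of level }i}(\ell_v-1)_+\le f. \tag{3.2}$$

Charge a light node one unit for each recursive call in which it is free, and one unit for each execution of step 2.2 in which it is open. If $\ell_v<L$, its charge is $(\ell_v-1)_+$. If $\ell_v\ge L$, its charge is at most

$$(L-1)+(\ell_v-L+1)=\ell_v\le\lambda(\ell_v-1).$$

By (3.2), the total charge is at most $\lambda f$. By induction, each unit accounts for at most $\lambda^{k-1}$ values.

The remaining values are the one in step 1, at most $A_i$ for each of the at most $L-1$ calls of level $i$, and at most $qh$ per level for heavy nodes in step 2.2. These add up to at most $A_k$, which proves the claim.

Since $A_{k+1}=LA_k+qh$, we have $A_d\le L^d(1+qh)=L^d+M/L$. Further, $\lambda^d\le(1-d/L)^{-1}\le1+2d/L$. This gives (3.1).

3. The number of calls generated by a task of level $k$, including the task itself, is at most $1+\sum_{i<k}(L-1)L^i=L^k$. Hence there are at most $dqL^d$ passes in the whole computation.

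At any level, at most $M$ nodes contain a free index, at most $M$ have a nonempty list, and at most $M$ are heavy. Only their children are stored, so each level has at most $3qM+1$ stored nodes. By (2.4), each vector $\mathbf z$ has $\mathcal O(dq(M+1))$ stored entries. Thus the tests, the bookkeeping and the fast Vandermonde computations of one pass cost $(M+1)\Lambda^{\mathcal O(1)}$ operations. The same holds for step 2.4. □

For $J\ge2$, the choice $w=\lceil\sqrt{J\log_2J}\rceil$ and $L=J^2$ gives $\Lambda=2^{\mathcal O(\sqrt{J\log J})}$ and $3d/L\le3/J$. This proves (1.2).

*Remark 3.2* For $w=J$ and $L=2$, the algorithm reads just $\min(M+1,N)$ consecutive values, at a cost of $N^{\mathcal O(1)}$ operations.

We next show that the leading term of (3.1) is optimal, and that it cannot be reached under (1.1) alone.

**Theorem 3.3** *Consider a deterministic algorithm that reads Fourier values adaptively and is not given $M$.*

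1. *If it recovers all generic vectors, then it reads at least $\min(M+1,N)$ values on every generic input.*
2. *If it recovers all vectors satisfying (1.1), then it reads at least $1+\sum_{j<J}M_j$ values on every such input.*

*Proof* In each case, we suppose that fewer values are read and construct a second admissible vector with the same values.

1. Take a set of $\min(M+1,N)$ indices containing the support of $\mathbf x$. It carries a nonzero vector $\mathbf e$ with entries in $\mathbb K$ whose transform vanishes at all positions read. If $\tau$ lies outside the $\mathbb K$-span of the entries of $\mathbf x$, then $\mathbf x+\tau\mathbf e$ is generic and differs from $\mathbf x$.

2. Start with the class of all indices. For $j=0,\dots,J-1$, split each class modulo $2^j$ that meets the support into two classes modulo $2^{j+1}$. By (1.1), there are $M_j$ splittings at step $j$. We obtain a partition into $1+\sum_{j<J}M_j$ parts, each of which is a support point or misses the support.

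Choose one index in each part. These indices carry a nonzero $\mathbf e$ whose transform vanishes at all positions read. For all but finitely many $\tau$, the sums of $\mathbf x+\tau\mathbf e$ over the classes meeting the support of $\mathbf x$ remain nonzero. Every other class modulo a power of two lies in a single part, so it contains at most one nonzero entry. Thus $\mathbf x+\tau\mathbf e$ satisfies (1.1). □

## 4 Adaptive choice of rows for perturbed data

The system in step 2.2 can be exponentially ill-conditioned in $K$. We replace it by slightly oversampled systems whose knots are stretched by a parameter $\sigma$, as proposed in [17].

Stable row sets with little oversampling can be found in polynomial time [2], but we need almost linear time. The following auxiliary lemma combines a variance estimate for dilates, cf. [14], the bitwise choice of a multiplier [19], Ingham's window [10], and successive elimination as used for multiple rank-1 lattices [8].

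**Lemma 4.1** *Let $n=2^j\le N$ and $0<\gamma\le1$. Let $\mathbf u\in\mathbb C^n$ be supported in a known set $Z$ of size $K\ge1$. Then $\mathbf u$ can be computed deterministically, with $K(2J/\gamma)^{\mathcal O(1)}$ operations, from at most $(1+\gamma)K$ entries of $\widehat{\mathbf u}$ lying in at most $J+1$ arithmetic progressions. The positions depend only on $n$, $Z$ and $\gamma$. The reconstruction is linear and amplifies errors in the maximum norm by at most $\exp((2J/\gamma)^{\mathcal O(1)})$.*

*Proof* For $K=1$ we read $\widehat u_0$, so let $K\ge2$. Write $\|\phi\|$ for the distance from $\phi$ to $\mathbb Z$. For odd $\sigma$, put $\theta_a:=\sigma a/n\bmod1$.

1. *Choice of $\sigma$.* Let $\Psi_h(\phi):=(1-\|\phi\|/h)_+$. For each integer $l\ge0$ with $8^l<K$, choose a power of two $h_l$ with $8^l/4<Kh_l\le8^l/2$. Put

$$V_l:=\sum_{a,a'\in Z}\Psi_{h_l}(\theta_a-\theta_{a'})-K^2h_l .$$

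Let $\sigma$ be uniform modulo $n$ subject to $\sigma\equiv\sigma_0\bmod2^i$, where $i\ge1$ and $\sigma_0$ is odd. Suppose that $2^\nu$ is the largest power of two dividing $a-a'\ne0$. Then $\theta_a-\theta_{a'}$ is uniform on $\phi+2^{-\rho}\mathbb Z$ modulo one, where $\phi=\sigma_0(a-a')/n$ and $\rho=(j-i-\nu)_+$. For $h=h_l$, the mean of $\Psi_h$ on this set is

$$h\quad\text{if }2^\rho h\ge1,\qquad\qquad 2^{-\rho}\Psi_{2^\rho h}(2^\rho\phi)\quad\text{otherwise}.$$

For $i=1$ we have $2^\rho\phi\equiv1/2$, so the second expression vanishes. Hence the mean of $V_l$ over odd $\sigma$ is at most $K$.

For fixed $\nu$ and $l$, these piecewise linear expressions can be summed over all pairs by sorting and prefix sums. We sum within the classes modulo $2^\nu$ and subtract the sums within the classes modulo $2^{\nu+1}$. Now fix the bits of $\sigma$ one at a time, never increasing the conditional mean of $\sum_l2^{-l}V_l$. After $K(2J)^{\mathcal O(1)}$ operations, we have

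$$\sum_l2^{-l}V_l\le2K. \tag{4.1}$$

2. *Regular knots.* For an arc $Q$, put $\Delta(Q):=\#\{a:\theta_a\in Q\}-K|Q|$. Let $E$ be a periodic function with $E(\psi)-E(\phi)=\Delta((\phi,\psi])$. Put $A:=160/\gamma$. Call $a$ *regular* if, for every integer $l\ge0$, the oscillation of $E$ on $\{\phi:\|\phi-\theta_a\|\le16^l/K\}$ is at most $A8^l$. This is automatic for $8^l\ge K$. For the other $l$, it can be checked by sliding maxima and minima.

Fix $l$ with $8^l<K$. Since $V_l=h_l^{-1}\int_0^1\Delta((\phi,\phi+h_l])^2\,d\phi$, there is a partition of the circle into arcs of length $h_l$ with $\sum_Q\Delta(Q)^2\le V_l$. The neighborhoods of all knots in one arc $Q$ are covered by at most $9\cdot2^l$ arcs $Q'$ placed symmetrically around $Q$. The oscillation there is at most $8^l+\sum_{Q'}|\Delta(Q')|$.

By the Cauchy–Schwarz inequality, a violation in $Q$ forces $\sum_{Q'}\Delta(Q')^2\ge A^232^l/36$. The number $m$ of such arcs $Q$ is therefore at most $324V_l/(A^216^l)$. They contain at most

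$$mKh_l+\sqrt{mV_l}\le20\cdot2^{-l}V_l/A$$

knots. By (4.1), at most $\gamma K/4$ indices are not regular.

3. *Lagrange polynomials.* Put $\xi_a:=\mathrm e^{-2\pi\mathrm i\theta_a}$. Let $\Pi(X):=\prod_{a\in Z}(X-\xi_a)$ and $\Pi_a(X):=\Pi(X)/((X-\xi_a)\Pi'(\xi_a))$. For regular $a$, we claim that

$$\log|\Pi_a(\mathrm e^{-2\pi\mathrm i\theta})|\le CAJ(1+y)^{3/4},\qquad y:=K\|\theta-\theta_a\|, \tag{4.2}$$

with an absolute constant $C$.

Rotate so that $\theta_a=0$, and take $|\theta|\le1/2$. Put $\chi(\phi):=\log\sin(\pi\max(\|\phi\|,1/n))$ and $\Theta(\phi):=\chi(\phi-\theta)-\chi(\phi)$. The other knots have distance at least $1/n$ from zero. Also $\Theta(0)\ge0$, and $\Theta$ has mean zero. So the left side of (4.2) is at most

$$\sum_{a'\in Z}\Theta(\theta_{a'})=-\int_{-1/2}^{1/2}\Theta'(\phi)\big(E(\phi)-E(0)\big)\,d\phi .$$

Regularity gives $|E(\phi)-E(0)|\le8A(1+K|\phi|)^{3/4}$. Since $\int|\Theta'|\le4\log n$, the range $|\phi|\le2(1+y)/K$ contributes $\mathcal O(AJ(1+y)^{3/4})$. On the remaining range, the bound $|\chi''(\psi)|\le3/\|\psi\|^2$ for $\|\psi\|>1/n$ gives $|\Theta'(\phi)|\le12|\theta|/\phi^2$. That range contributes $\mathcal O(Ay(1+y)^{-1/4})$, and (4.2) follows.

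4. *Reconstruction.* Put $e_\nu:=\lceil\gamma K\nu^{-6/5}/24\rceil$ and

$$\Omega(X):=\prod_{\nu\ge1}\frac{1+X+\dots+X^{e_\nu-1}}{e_\nu}.$$

Then $\Omega(1)=1$, and $\deg\Omega\le\gamma K/4$ because $\sum_\nu\nu^{-6/5}<6$. At $X=\mathrm e^{-2\pi\mathrm i(\theta-\theta_a)}$, every factor has modulus at most one. The factors with $\nu\le(\gamma y/24)^{5/6}$ have modulus at most $1/2$.

Since $5/6>3/4$, (4.2) shows that for regular $a$ the polynomial

$$f_a(X):=\Pi_a(X)\,\Omega(X/\xi_a)=\sum_sf_{a,s}X^s$$

is bounded by $\exp((2J/\gamma)^{\mathcal O(1)})$ on the unit circle. So are its coefficients. Moreover, $f_a$ equals one at $\xi_a$ and vanishes at the other knots. Thus $u_a=\sum_sf_{a,s}\widehat u_{\sigma s}$, and at most $(1+\gamma/4)K$ values are involved.

To evaluate these sums, write $\Omega(X)=1+(X-1)\sum_s\Gamma_sX^s$. Then

$$\Pi'(\xi_a)f_a(X)=\frac{\Pi(X)-\Pi(\xi_a)}{X-\xi_a}+\sum_s\Gamma_s\,\xi_a^{-s-1}X^s\Pi(X).$$

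Replace each power $X^s$ by $\widehat u_{\sigma s}$. The two terms become polynomials in $\xi_a$ and in $\xi_a^{-1}$, respectively. Their coefficients do not depend on $a$ and are obtained by two convolutions. Multipoint evaluation now gives all regular entries.

5. Subtract the contribution of these entries from later Fourier values, and repeat with the remaining indices. There are at most $J+1$ rounds, so the error amplification keeps the stated form. The number of values is at most $K(1+\gamma/4)/(1-\gamma/4)\le(1+\gamma)K$. □

**Theorem 4.2** *There is an absolute constant $C$ such that, for $w$, $L$ and $\Lambda$ as in Section 2, a deterministic variant of Algorithm 2.4 has the following property. Fix any support of size $M$ and any moduli in $[1/N,N]$ on it, and choose the phases independently and uniformly. With probability at least $1-1/N$, and for all data errors of modulus at most $\eta\le2^{-\Lambda^C}$, the variant finds the support and returns $\widetilde{\mathbf x}$ with*

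$$\|\widetilde{\mathbf x}-\mathbf x\|_\infty\le2^{\Lambda^C}\eta .$$

*In this event, it reads at most $1+1/L$ times the number of values in (3.1) and uses $(M+1)\Lambda^{\mathcal O(1)}$ exact operations.*

*Proof* In step 2.2 we use Lemma 4.1 with $\gamma=1/L$. The tests are changed as described in part 2.

1. Consider first a run on exact generic data. By part 1 of the proof of Theorem 3.1, its discrete choices depend only on the support. We may therefore regard all tested numbers as fixed linear forms in the nonzero entries of $\mathbf x$.

In a task with parameter $t$, each entry, list member and moment has the form $\sum_b\alpha_b\omega_N^{tb}x_b$. Here $b$ ranges over the corresponding residue class, and each $\alpha_b$ is zero or a $q$-th root of unity. This follows by induction, because $\omega_{n_{i+1}}^{rv}\omega_N^{tb}/\omega_N^{t'b}$ is a $q$-th root of unity for $b\equiv v\bmod n_i$.

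For each test $\mathbf y=(y_1,\dots,y_D)$, put $B^*:=3DB\,2^D$. Consider all forms $\mathbf m\cdot\mathbf y$ with $\mathbf m\in\mathbb Z^D$ and $\|\mathbf m\|_\infty\le B^*$ that do not vanish identically. Over all tests, there are at most $2^{\Lambda^{\mathcal O(1)}}$ such forms.

Each has a nonzero coefficient $\alpha_b\in R$ of height at most $DB^*$. The product of the conjugates of $\alpha_b$ is a nonzero integer, so $|\alpha_b|\ge(DB^*)^{-q}$. Conditionally on the other phases, the form is thus uniform on a circle of radius at least $(DB^*)^{-q}/N$. Its modulus is below $\epsilon$ with probability at most $\epsilon N(DB^*)^q$. Hence we can fix a power of two $\epsilon=2^{-\Lambda^{\mathcal O(1)}}$, independent of $\mathbf x$, such that with probability at least $1-1/N$ all these forms have modulus at least $\epsilon$. We assume this event.

2. Put $T:=4DB^*/\epsilon$, and suppose that the numbers of a test are known up to an error $1/T$. By bisection, find $Y_\nu\in\mathbb Z[\mathrm i]$ with $|Y_\nu-Ty_\nu|\le2$. These integers have $\Lambda^{\mathcal O(1)}$ bits. Consider the lattice of all vectors

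$$\big(\mathbf m,\ \mathbf m\cdot\operatorname{Re}\mathbf Y,\ \mathbf m\cdot\operatorname{Im}\mathbf Y\big),\qquad\mathbf m\in\mathbb Z^D .$$

The algorithm of [20] finds in polynomial time a nonzero lattice vector whose length is within a factor $2^D$ of the minimum.

If $r=\ell_v$, then (2.3) gives a lattice vector of length at most $3DB$, so the vector found has length at most $B^*$. Conversely, a lattice vector of length at most $B^*$ satisfies $T|\mathbf m\cdot\mathbf y|\le3DB^*$, and hence $|\mathbf m\cdot\mathbf y|<\epsilon$. By part 1, the form $\mathbf m\cdot\mathbf y$ then vanishes identically. For $\mathbf m\ne\mathbf 0$, Lemma 2.3 shows that $r=\ell_v$ and that $\mathbf m$ is a multiple of the relation (2.3). Thus the modified test returns the correct answer and the exact coefficients.

3. As long as all tests are correct, the computation is linear in the data. The coefficients $\beta_g$ have modulus at most $2^{qd}$. The inverse Vandermonde matrices in Lemma 2.3 have entries of modulus at most $q^q$, by Lagrange's formula. Together with Lemma 4.1, this shows that each step of the algorithm, apart from its recursive calls, multiplies the current error bound by at most $2^{\Lambda^{\mathcal O(1)}}$.

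There are $\mathcal O(dqL^d)$ steps in total. So all errors are at most $2^{\Lambda^{\mathcal O(1)}}\eta$. For sufficiently large $C$, they remain below $1/N$ and below $1/T$ for every test. By induction, all tests are correct. In the initial task the lists are empty, so the entries outside the support are set exactly to zero. The counts follow as in Theorem 3.1. □

With the parameters used for (1.2), Theorem 4.2 requires $N^{o(1)}$ correct bits per Fourier value. For $M\ge N^\delta$ with fixed $\delta>0$, the number of values is still $(1+o(1))M$.

## 5 Final remarks

The results are asymptotic. Lattice reduction makes the exponent in $\Lambda^{\mathcal O(1)}$ large, and we make no claim about practical speed. Theorem 4.2 concerns errors in the data, not rounding errors, and its admissible noise level is smaller than any inverse power of $N$.

For small $M$, the additive term in (1.2) dominates, and Prony's method uses fewer values. We do not know whether $(1+o(1))M$ values suffice for generic vectors on all supports with $M(\log N)^{\mathcal O(1)}$ operations, or with $\mathcal O(\log N)$ correct bits per value.
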